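# Risk-Sensitive Tracking Without Communication: The Optimal Scaling with the Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $n$ pursuers tracks a randomly moving evader and has no communication network. Each pursuer measures, in white noise, its position relative to the evader and to the centroids of an even number of equal squads into which the team is divided. Information can therefore be shared only by moving. The vehicles are identical, fully actuated linear systems of order $r$ with a common clock. The criterion is the linear exponential quadratic Gaussian (LEQG) cost per agent, either risk-neutral or risk-averse below the perfect-measurement critical value.

If the squads have size at least $n^\gamma$ for a fixed $\gamma>0$, we show that the optimal cost over all strategies, nonlinear ones included, exceeds its perfect-measurement limit by an amount of exact order
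$$\big((\log n)^{2r+1}/n\big)^{1/(2r+2)}.$$
With free communication the order is $n^{-1/(2r)}$. For smaller squads, including sensors that resolve every teammate, we determine the order up to the logarithmic factor. The upper bound comes from a periodic linear strategy in which the team deliberately amplifies a small collective motion. The lower bound comes from a limit on the speed of any such amplification.

## 1. INTRODUCTION

A group of mobile sensors can follow a target better than any one of its members, because independent measurement errors average out. Le Ny and Feron [1] asked how this gain depends on the size of the group. For integrator agents with vanishing process noise, they found that the risk-neutral cost per agent approaches its perfect-measurement value at the rate $n^{-1/2}$. Their controller feeds all the measurements to one filter. The rate thus describes the benefit of more sensors, given an ideal network. It leaves open the question that motivated their work: what does a *distributed* system gain from its size?

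Here we remove the network and let the pursuers watch one another. A pursuer can then pass on what it knows only by departing from the trajectory it would prefer. Such departures are costly, they take time to become visible, and each sender knows very little. The information pattern is nonclassical, so by Witsenhausen's example [2] one cannot assume that linear strategies are best.

Several lines of work concern related problems. Witsenhausen's two-stage problem has been solved up to a constant factor [3]. Chen and Gündüz study the trade-off between control cost and signaling from one controller to one receiver [4, 5]. Mean-field teams, including risk-sensitive ones, have exact solutions when the group average is supplied to every agent [6, 7]. Korman and Vacus [8] study agents that align themselves using noisy samples of the group average. Learning from the actions of self-interested agents is studied in [9, 10]. In distributed computing, noisy populations can spread a fixed bit by forming weak opinions and then boosting them [11, 12]. We know of no earlier result giving the optimal dependence on $n$ when the quantity to be learned keeps changing and signals are paid for in tracking cost.

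We determine this dependence for fully actuated linear vehicles of any order. The dynamics may be unstable, the pursuers may have process noise, and the risk parameter may take any nonnegative subcritical value. For first-order vehicles and squads of polynomial size, the rate $n^{-1/2}$ is replaced by $((\log n)^3/n)^{1/4}$. So a large silent team does approach perfect-measurement performance, and no strategy can improve either the exponent or the logarithm. For arbitrary squad sizes we prove that the exponent is optimal.

Our strategy shares the listen-then-amplify pattern of [11, 12], and the use of an unstable loop as an encoder is familiar from feedback communication [13]. The lower bound compares the team with a mean-field system, using Girsanov's theorem as in the propagation of chaos [14]. The main new ingredient is Proposition 4.3. It bounds the growth rate of a collective signal by the control energy alone, with no regularity assumption on the strategies.

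Section 2 sets up the model. Section 3 states the results and reduces the LEQG cost to a mean square error. Section 4 proves the upper and lower bounds.

## 2. Basic Model

Each vehicle has a position $p\in\mathbb R^d$, driven through the operator
$$\mathcal Dp=p^{(r)}+\sum_{k<r}D_k\,p^{(k)},$$
where $r\ge1$ and the $D_k$ are arbitrary $d\times d$ matrices. The state is $x=(p,\dots,p^{(r-1)})$. Let $A$ be the block companion matrix of $\mathcal D$, and put $B=[0,\dots,0,I]'$ and $C=[I,0,\dots,0]$. The evader and the pursuers start at the origin and obey
$$dx_e=Ax_e\,dt+G\,dw_e,\qquad dx_{p,i}=(Ax_{p,i}+Bu_i)\,dt+\sqrt\epsilon\,F\,dw_i .$$
Here $G=BG_0$ with $G_0\neq0$, $F=BF_0$, and $\epsilon\ge0$. We write $W=GG'$, $Z=FF'$ and $x_i=x_{p,i}-x_e$. For $r=1$, these are the dynamics of [1] with invertible input and output matrices, up to a change of coordinates.

The team is divided into squads of size $m$, with $n/m$ even. Pursuer $i$ measures
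$$dy_i=Cx_i\,dt+H\,dv_i,\qquad 
dy_{i,S}=C\Big(x_{p,i}-\frac1m\sum_{j\in S}x_{p,j}\Big)dt+\frac{H}{\sqrt m}\,dv_{i,S}\tag{1}$$
for every squad $S$, where $H$ is invertible. All the noises are independent standard Brownian motions. The first measurement is the one used in [1]. The second is what one obtains by pointing the same sensor at each member of $S$ and averaging. When $m=1$, every teammate is seen individually. When $m=n/2$, only the two halves of the team are seen.

To avoid circular definitions, pursuer $i$ first subtracts the known term $C\int_0^te^{A(t-s)}Bu_i(s)\,ds$ from the drift of each of its measurements. A *strategy* gives each pursuer a nonanticipative Borel map from these corrected measurement paths to a locally square integrable control. We require that the closed loop have a solution adapted to the noises. The maps may be nonlinear, time-varying, and different for different pursuers.

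For a family $a=(a_i)$, put
$$\bar a=\frac1n\sum_i a_i,\qquad \langle a\rangle^2=\frac1n\sum_i|a_i|^2 .$$
The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the model, the cost parameters and the exponent $\gamma$ below. They never depend on $n$, $m$, the horizon or the strategy.

### 2.1 Basic Example: Integrators

Take $r=1$, $A=0$ and $G=F=H=I$. The evader is then a Brownian motion, and each pursuer chooses its velocity.

## 3. Risk-Sensitive Tracking Without Communication

Let $R\succ0$ and $Q\succeq0$, with $(A,Q)$ observable. The cost per agent is
$$J=\limsup_{T\to\infty}\frac{2}{\theta T}\log\mathbb E\,e^{\theta\mathcal C_T/2},\qquad 
\mathcal C_T=\frac1n\sum_i\int_0^T(x_i'Qx_i+u_i'Ru_i)\,dt .$$
For $\theta=0$, it is $\limsup_T\mathbb E\,\mathcal C_T/T$. Let $J^*(n,m)$ be the infimum of $J$ over all strategies.

Call $\theta\ge0$ *subcritical* if the Riccati equation
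$$A'X+XA-X(BR^{-1}B'-\theta W)X+Q=0\tag{2}$$
has a solution $X_\theta\succ0$ such that, with $K_\theta=R^{-1}B'X_\theta$, the matrix $A_\theta=A-BK_\theta+\theta WX_\theta$ is Hurwitz. These values form an interval $[0,\theta^*)$, where $\theta^*$ is the critical value for a noise-free pursuer with perfect measurements [15]. We fix a subcritical $\theta$ throughout, and set
$$J_\infty=\operatorname{Tr}(WX_\theta)+\epsilon\operatorname{Tr}(ZX_0),\qquad 
\delta_n=\Big(\frac{(\log n)^{2r+1}}{n}\Big)^{1/(2r+2)} .$$
We will see that $J_\infty$ is the limit of the optimal cost when all states are known exactly.

**Theorem 3.1.** *Let $\theta$ be subcritical and let $\gamma>0$. The following hold for all large $n$ and all $m$ such that $n/m$ is even.*

*(a) If $m\ge n^\gamma$, then*
$$J^*(n,m)-J_\infty\asymp\delta_n .$$

*(b) For every such $m$, including $m=1$,*
$$n^{-1/(2r+2)}\lesssim J^*(n,m)-J_\infty\lesssim\delta_n .$$

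*The upper bounds are achieved by a periodic linear strategy.*

For comparison, we also treat a richer and a poorer information pattern.

**Proposition 3.2.** *Let $\theta$ be subcritical and let $n$ be large.*

*(a) If one controller receives all the measurements (1) and chooses all the controls, its optimal cost exceeds $J_\infty$ by an amount of exact order $n^{-1/(2r)}$.*

*(b) Suppose there is no communication, $m=1$, and teammate measurements are deleted so that each pursuer is seen by at most $n_0$ pursuers. Then every strategy has $J-J_\infty\gtrsim(1+n_0)^{-1/(2r+2)}$.*

Part (a) is a small-noise filtering result of a classical kind [16]. Part (b) says that, with bounded visibility, the excess cost stays bounded away from zero however many pursuers are added.

The next two propositions reduce the LEQG cost to mean square errors. For the first, define
$$e_i=u_i+K_0(x_i-\bar x)+K_\theta\bar x .$$
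Given a linear control law, add an adapted drift $\eta$, with $\mathbb E\int_0^T|\eta|^2dt<\infty$, to the vector of all the Brownian motions. For this perturbed closed loop, put
$$\Sigma=T+\mathbb E\int_0^T\big(|\eta|^2+\langle x\rangle^2+\langle u\rangle^2\big)dt<\infty .$$

**Proposition 3.3.** *Suppose that a linear control law satisfies $\mathbb E\int_0^T\langle e\rangle^2dt\le\delta\Sigma$ for every $\eta$ and every $T$ that is a multiple of some fixed period. If $\delta+1/n$ is small enough, then $J-J_\infty\lesssim\delta+1/n$.*

*Proof.* Let $\theta>0$. Apply the Boué–Dupuis variational formula [17] to truncations of $\mathcal C_T$ and use monotone convergence. This gives
$$\frac2\theta\log\mathbb E\,e^{\theta\mathcal C_T/2}\le\sup_\eta\,\mathbb E\Big[\mathcal C_T-\frac1\theta\int_0^T|\eta|^2dt\Big],$$
where the right side refers to the perturbed loop.

Let $\hat\eta$ be $\eta$ with its evader component $\eta_e$ replaced by $\eta_e+\theta G'X_\theta\bar x$. Apply Itô's formula to the nonnegative function
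$$\bar x'X_\theta\bar x+\frac1n\sum_i(x_i-\bar x)'X_0(x_i-\bar x),$$
and complete the squares using (2). The expectation on the right is at most
$$T\big(J_\infty+O(1/n)\big)+\mathbb E\int_0^T\Big[\frac1n\sum_ie_i'Re_i-\frac{|\hat\eta|^2}\theta+\frac{2\sqrt\epsilon}n\sum_i\big(X_\theta\bar x+X_0(x_i-\bar x)\big)'F\eta_i\Big]dt,$$
where $\eta_i$ is the drift of $w_i$. The last term in the brackets is at most $|\hat\eta|^2/(2\theta)+O(1/n)\langle x\rangle^2$. The whole expression is therefore at most
$$TJ_\infty+O(\delta+1/n)\,\Sigma-\frac1{2\theta}\,\mathbb E\int_0^T|\hat\eta|^2dt.\tag{3}$$

With $e$ and $\hat\eta$ as inputs, $\bar x$ and $x_i-\bar x$ have the stable system matrices $A_\theta$ and $A_0$. Hence
$$\Sigma\lesssim T+\mathbb E\int_0^T\big(|\hat\eta|^2+\langle e\rangle^2\big)dt.$$
For small $\delta$, the term in $e$ is absorbed on the left. Substituting in (3), we see that the terms in $\hat\eta$ have a negative total coefficient, and the claim follows. For $\theta=0$, use the same computation with $\eta=0$. ∎

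For lower bounds we fix one unfavorable law for the evader. Let $\mathbb Q$ be the law under which
$$dw_e=d\hat w-\theta G'X_\theta\xi\,dt,\qquad d\xi=A_\theta\xi\,dt-G\,d\hat w,\qquad \xi(0)=0,$$
where $\hat w$ and all the other noises are independent standard Brownian motions. Put
$$f_i=u_i+K_0(x_i-\xi)+K_\theta\xi .$$

**Proposition 3.4.** *Any controls adapted to the noises satisfy*
$$J-J_\infty\gtrsim\liminf_{T\to\infty}\frac1T\,\mathbb E_{\mathbb Q}\int_0^T\langle f\rangle^2dt .$$

*Proof.* Assume $J<\infty$. On $[0,T]$, the relative entropy of $\mathbb Q$ with respect to the original law is $\frac{\theta^2}2\mathbb E_{\mathbb Q}\int_0^T|G'X_\theta\xi|^2dt$. The Gibbs variational inequality gives
$$J\ge\limsup_{T\to\infty}\frac1T\,\mathbb E_{\mathbb Q}\Big[\mathcal C_T-\theta\int_0^T|G'X_\theta\xi|^2dt\Big].\tag{4}$$
Let
$$\mathcal V_i=\xi'X_\theta\xi+2\xi'X_\theta(x_i-\xi)+(x_i-\xi)'X_0(x_i-\xi).$$
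The process $x_i-\xi$ has the dynamics of a pursuer with control $u_i+K_\theta\xi$. By Itô's formula, (2), and the identity $A_\theta'X_\theta+X_\theta A=-Q$, the expectation in (4) equals
$$TJ_\infty+\frac1n\sum_i\mathbb E_{\mathbb Q}\int_0^Tf_i'Rf_i\,dt-\mathbb E_{\mathbb Q}\bar{\mathcal V}(T).$$
Since $A_\theta$ is Hurwitz, (4) implies $\mathbb E_{\mathbb Q}\mathcal C_T=O(T)$. Observability of $(A,Q)$ then gives $\mathbb E_{\mathbb Q}\int_0^T\langle x\rangle^2dt=O(T)$. So $\mathbb E_{\mathbb Q}\bar{\mathcal V}(T)$ is bounded along some sequence $T\to\infty$, which proves the claim. ∎

*Remark.* With perfect measurements one can take $e=0$. The two propositions then show that the optimal cost is $J_\infty+O(1/n)$.

### 3.1 Application to the integrators

With $Q=R=I$, the subcritical range is $0\le\theta<1$, and $J_\infty=d\big((1-\theta)^{-1/2}+\epsilon\big)$. With two squads, the excess cost has order $((\log n)^3/n)^{1/4}$.

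The following informal count explains this rate. In a time $\ell$, a pursuer can read the relative velocity of the two half-teams with error variance about $1/(n\ell^3)$. Acting on that reading costs the same amount. Its own fix on the evader has variance about $1/\ell$, so it can afford to show that fix only with a very small gain. The team average of these small motions is accurate, but too faint to see.

If everyone repeatedly doubles the motion they observe, the average becomes visible after about $\log n$ rounds. By then the information is $\ell\log n$ old, which costs about $\ell\log n$. Balancing this against $1/(n\ell^3)$ gives $\delta_n$.

## 4. Performance Analysis

### 4.1 Upper Bounds

Set
$$\ell=(n\log n)^{-1/(2r+2)},\qquad N=\lceil r\log_2(1/\ell)\rceil,\qquad h=(N+3)\ell .$$
Then
$$2^N\asymp\ell^{-r},\qquad h\asymp\delta_n=\frac1{n\ell^{2r+1}}.\tag{5}$$
Time is divided into *periods* of length $h$, each made of $N+3$ *rounds* of length $\ell$.

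#### 4.1.1 Signals and filters

Assign the sign $s_i=1$ to the members of half the squads, and $s_i=-1$ to the others. Write $\check a=\frac1n\sum_is_ia_i$ for the signed average.

Pursuer $i$ adds a smooth displacement $s_i\ell^r\phi_i(t)$ to its tracking motion:
$$u_i=u_i^\circ+s_i\ell^r\mathcal D\phi_i,\qquad x_i=x_i^\circ+s_i\ell^r(\phi_i,\dots,\phi_i^{(r-1)}).$$
Here $x_i^\circ$ is the relative state produced by $u_i^\circ$ and the noises. The pursuer takes plain and signed averages of its squad measurements, and removes its own displacement where needed. It obtains three signals:
$$\begin{aligned}
&\text{(I)}&& Cx_i^\circ\,dt+H\,dv_i,\\
&\text{(II)}&& \big(C(x_i^\circ-\bar x^\circ)-\ell^r\check\phi\big)dt+n^{-1/2}H\,dv_i^{\rm II},\\
&\text{(III)}&& \big(C\check x^\circ+\ell^r\bar\phi\big)dt+n^{-1/2}H\,dv_i^{\rm III}.
\end{aligned}$$
The noises are again independent standard Brownian motions. We use two filters on a round, which we identify with $[0,\ell]$.

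*The state filter.* For $|t|\le\ell$, the blocks of $Ce^{At}\operatorname{diag}(\ell^{-k}I)_{0\le k<r}$ are $(t/\ell)^kI/k!+O(\ell)$. Least squares therefore gives a smooth kernel $\Lambda$ with
$$\int_0^\ell\Lambda(t)Ce^{A(t-\ell)}dt=I,\qquad|\Lambda|\lesssim\ell^{-r}.$$
Suppose $dx=Ax\,dt+B\,d\omega$. Variation of constants and the bound $|Ce^{At}B|\lesssim|t|^{r-1}$ give
$$\int_0^\ell\Lambda Cx\,dt=x(\ell)+\int_0^\ell\Lambda_1\,d\omega,\qquad|\Lambda_1|\lesssim1.\tag{6}$$

*The amplitude filter.* Fix a scalar $\varphi\in C_c^\infty(0,1)$ with $\int(\varphi^{(r)})^2=1$. Put $\psi(t)=\ell^{-1}\varphi^{(r)}(t/\ell)$. Then $\int\psi=0$, and
$$U=\int_0^\ell\psi\,\ell^r\mathcal D[\varphi(t/\ell)I]\,dt=I+O(\ell).$$
Integration by parts gives a kernel $\Psi$ such that, for all smooth $p$,
$$\int_0^\ell\Psi p\,dt=U^{-1}\int_0^\ell\psi\,\mathcal Dp\,dt,\qquad|\Psi|\lesssim\ell^{-r-1}.\tag{7}$$
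This filter maps $\ell^r\varphi(t/\ell)\alpha$ to $\alpha$. It annihilates every $p$ for which $\mathcal Dp$ is constant.

#### 4.1.2 The strategy

At the start of a period, pursuer $i$ holds an estimate $\mu_i$ of $K_\theta\bar x^\circ$ and an estimate $z_i$ of $x_i^\circ-\bar x^\circ$. Both are initially zero. It applies the constant tracking control
$$u_i^\circ=-K_0z_i-\mu_i$$
throughout the period, and computes the next estimates $\mu_i^+,z_i^+$ as follows.

1. **One listening round.** Keep $\phi_i=\mu_i$. Apply $\Lambda$ to (I) to get $\hat x_i$, and to (II) to get $z_i^+$. Integrate (III) and divide by $\ell^{r+1}$ to get $\hat\mu_i$. Set
$$\alpha_{i,0}=2^{-N}(K_\theta\hat x_i-\hat\mu_i).$$

2. **Doubling rounds $k=0,\dots,N$.** Use $\phi_i=\mu_i+\varphi(t/\ell)\alpha_{i,k}$. Apply $\Psi$ to (III) to get $\hat\alpha_{i,k}$. Set $\alpha_{i,k+1}=2\hat\alpha_{i,k}$.

3. **One closing round.** Set $\mu_i^+=\hat\mu_i+\hat\alpha_{i,N}$. Use $\phi_i=\mu_i+\varphi_1(t/\ell)(\mu_i^+-\mu_i)$, where $\varphi_1$ is a fixed smooth function equal to $0$ near $0$ and to $1$ near $1$.

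The control in each round depends only on earlier rounds, so this is an admissible linear strategy.

The offset between the two half-teams displays the current average estimate. The doubling rounds transmit only the correction to that estimate. Reading the offset afresh in every period prevents private errors from accumulating.

#### 4.1.3 Its cost

**Proposition 4.1.** *For large $n$, this strategy satisfies the hypothesis of Proposition 3.3 with $\delta\lesssim h$.*

*Proof.* Fix $\eta$ and a multiple $T$ of $h$. Define $\Sigma^\circ$ like $\Sigma$, with $x^\circ,u^\circ$ in place of $x,u$. For a family $a=(a_i)$ defined in every period, write $a=\mathcal O(\rho)$ if
$$h\sum_{\text{periods}}\mathbb E\langle a\rangle^2\lesssim\rho^2\,\Sigma^\circ .$$
For functions of time, we take the supremum of $|a_i|$ over the period. All bounds will be uniform in the round index $k$. We use two rules.

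* The integral of a deterministic kernel $\Phi$ against a perturbed standard Brownian motion is $\mathcal O(\|\Phi\|_{L^2})$. This follows from the Itô isometry, and from Cauchy–Schwarz for the drift. A plain or signed average over $n$ private noises gains a factor $n^{-1/2}$.
* The oscillation of $x_i^\circ$ over a period is $\mathcal O(\sqrt h)$, by the state equation, Cauchy–Schwarz and Doob's inequality. Consequently $x_i^\circ=\mathcal O(1)$.

*The readings.* Both $\check u^\circ$ and $\bar\mu$ are constant over a period, and the evader does not appear in $\check x^\circ$. By (7),
$$\hat\alpha_{i,k}=\bar\alpha_k+\chi_k+\pi_{i,k},\qquad 
\chi_k=\sqrt\epsilon\,U^{-1}\!\int\psi F_0\,d\check w=\mathcal O\big((n\ell)^{-1/2}\big).\tag{8}$$
Similarly,
$$\hat\mu_i=\bar\mu+\ell^{-r-1}\!\int C\check x^\circ dt+\pi_i.\tag{9}$$
The terms $\pi_{i,k}$ and $\pi_i$ come from the private noise $v_i^{\rm III}$. By (5) they are $\mathcal O(\sqrt h)$, and their plain and signed averages are $\mathcal O(\sqrt{h/n})$.

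*The relative motion of the two halves.* Only the private noise terms in (8) and (9) depend on $i$. Hence $\check\mu^+=\mathcal O(\sqrt{h/n})$. Terms common to all pursuers also cancel in $\check z^+$. Thus $\check z^+$ is the expression (6) for $\check x^\circ$, plus a measurement error $\mathcal O(\ell^{1/2-r}/n)$.

Put $\Theta=\mathbb E\int_0^T(|\check x^\circ|^2+|\check u^\circ|^2)dt$. We have $\check u^\circ+K_0\check x^\circ=K_0(\check x^\circ-\check z)-\check\mu$, and the estimates are less than $2h$ old. Therefore
$$\mathbb E\int_0^T|\check u^\circ+K_0\check x^\circ|^2dt\lesssim h^2\Theta+\Sigma^\circ/n .$$
Stability of $A_0$ gives $\Theta\lesssim h^2\Theta+\Sigma^\circ/n$, so $\Theta\lesssim\Sigma^\circ/n$. As in the second rule, it follows that $\check x^\circ=\mathcal O(n^{-1/2})$.

*The listening round.* Equations (5), (6) and (9) now give
$$\hat\mu_i=\bar\mu+\mathcal O(\sqrt h),\qquad z_i^+=x_i^\circ-\bar x^\circ+\mathcal O(\sqrt h),$$
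$$\hat x_i=\mathcal O(\ell^{1/2-r}),\qquad\frac1n\sum_i\hat x_i=\bar x^\circ+\mathcal O(\sqrt h).$$
By the second rule, the states here may be evaluated at any time in this period or the next.

*The doubling rounds.* Averaging (8) gives $\bar\alpha_{k+1}=2(\bar\alpha_k+\chi_k+\bar\pi_k)$. By (5), $2^N(n\ell)^{-1/2}\lesssim\sqrt h$. Summing the geometric series, we get
$$\bar\alpha_k=2^{k-N}\big(K_\theta\bar x^\circ-\bar\mu+\mathcal O(\sqrt h)\big).\tag{10}$$
The old estimate $\bar\mu$ therefore cancels in $\hat\mu_i+\hat\alpha_{i,N}$, leaving
$$\mu_i^+=K_\theta\bar x^\circ+\mathcal O(\sqrt h).$$
Shift by one period, using the zero initial state for the first. We obtain
$$\mu_i=K_\theta\bar x^\circ+\mathcal O(\sqrt h),\qquad z_i=x_i^\circ-\bar x^\circ+\mathcal O(\sqrt h).\tag{11}$$

*The cost of signaling.* By (8), (10) and (11), the differences $\mu_i^+-\mu_i$ and the amplitudes $\alpha_{i,k}$ for $k\ge1$ are $\mathcal O(\sqrt h)$. So is $\alpha_{i,0}$, because $2^{-N}\ell^{1/2-r}\lesssim\sqrt\ell$.

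In any round, $|u_i-u_i^\circ|+|x_i-x_i^\circ|$ is bounded by a constant times the sum of $\ell|\mu_i|$ and one of these quantities. Summing over the rounds gives
$$\mathbb E\int_0^T\big(\langle u-u^\circ\rangle^2+\langle x-x^\circ\rangle^2\big)dt\lesssim h\Sigma^\circ .$$
Together with (11), this yields $\mathbb E\int_0^T\langle e\rangle^2dt\lesssim h\Sigma^\circ$. It also yields $\Sigma^\circ\lesssim\Sigma$ for small $h$. ∎

This proves the upper bounds in Theorem 3.1.

For the upper bound in Proposition 3.2(a), take $\phi=0$ and periods consisting of one round of length $\ell=n^{-1/(2r)}$. Apply $\Lambda$ to (II) and to the team average of (I). Use the resulting estimates of $x_i-\bar x$ and $\bar x$ in the next period. Since $\ell^{1-2r}/n=\ell$, the two rules give $e=\mathcal O(\sqrt\ell)$, and Proposition 3.3 applies.

### 4.2 Lower Bounds

From now on we work under $\mathbb Q$, and we redefine $h$ and $N$. By Proposition 3.4, the bound $J-J_\infty\gtrsim h$ follows if every time window of length $h$ satisfies
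$$\frac1n\sum_i\mathbb E\|f_i\|^2\gtrsim h^2.\tag{12}$$
We identify the window with $[0,h]$. We write $\|\cdot\|_t$ for the norm of $L^2[0,t]$, and $\|\cdot\|=\|\cdot\|_h$.

#### 4.2.1 Reduction to one window

Condition on all the noises before the window, and on the entire paths of $w_1,\dots,w_n$. We will prove (12) for almost every value of the conditioning variables, and expectations below are conditional. The remaining randomness consists of the increments of $\hat w$ and of the measurement noises. These are independent Brownian motions.

We have $f_i=u_i+K_0x_{p,i}-\lambda$, where $\lambda=K_0x_e+(K_0-K_\theta)\xi$. Write
$$f_i=a_i-\zeta,\qquad a_i=u_i+K_0x_{p,i}-\mathbb E\lambda,\qquad\zeta=\lambda-\mathbb E\lambda .$$
The linear equations for $(x_e,\xi)$ give
$$\zeta(t)=\int_0^t\big(K_\theta G+O(t-s)\big)\,d\hat w(s),\tag{13}$$
with a deterministic integrand. Note that $K_\theta G=R^{-1}(B'X_\theta B)G_0\ne0$.

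Up to a deterministic term, $x_{p,i}(t)$ equals $\int_0^te^{A_0(t-s)}Ba_i(s)\,ds$. Whiten the corrected measurements of pursuer $i$ and remove their deterministic parts. They become
$$dY_i=b\,dt+dV_i,\qquad b=b^0+\mathcal La,\tag{14}$$
where the $V_i$ are independent standard Brownian motions. The drift $b$ is the same for all pursuers, and has two parts.

* The term $b^0$ equals $-H^{-1}C(x_e-\mathbb Ex_e)$ in the evader coordinates, and zero elsewhere.
* The term $\mathcal La$ equals $m^{-1/2}\sum_{j\in S}g*a_j$ in the coordinates of squad $S$, and zero in the evader coordinates. Here $g(t)=-H^{-1}Ce^{A_0t}B$, and $*$ is causal convolution.

Both $A$ and $A_0$ are block companion matrices, so $|Ce^{At}G|+|g(t)|\lesssim t^{r-1}$ on $[0,1]$. With $|a|^2=\sum_j|a_j|^2$, we get
$$\mathbb E\|b^0\|^2\lesssim h^{2r},\qquad|\mathcal La(t)|\lesssim\int_0^t(t-s)^{r-1}|a(s)|\,ds.\tag{15}$$
Each $a_i$ is a nonanticipative function of $Y_i$ alone.

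In proving (12), we may assume that its left side is at most $h^2$. Then (13) gives the energy bound
$$\sum_j\mathbb E\|a_j\|^2\lesssim nh^2.\tag{16}$$

Call a process $Y$ *$\varepsilon$-uninformative* if the law of $(\hat w,Y)$ is within total variation distance $\varepsilon$ of the product of Wiener measure with some other law.

**Proposition 4.2.** *There is $c_0>0$ with the following property for all small $h$. If $a_i$ is a function of an $\varepsilon$-uninformative process, then*
$$\mathbb E\|f_i\|^2\ge c_0(3/4-\varepsilon)h^2 .$$

*Proof.* Choose a unit vector $\nu$ with $\nu'K_\theta G\neq0$. By (13), the Gaussian variable $h^{-1/2}\int_0^h\nu'\zeta\,dt$ has variance $\gtrsim h^2$. So for a small $c_0$ and every deterministic $a$, the event $\|a-\zeta\|^2\le c_0h^2$ has probability at most $1/4$. The event $\|a_i-\zeta\|^2\le c_0h^2$ therefore has probability at most $1/4$ under the product law, and at most $1/4+\varepsilon$ under the true law. ∎

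#### 4.2.2 The exponent

Suppose $dY=b\,dt+dV$, where $b$ is adapted and $(\hat w,V)$ is a Brownian motion. By Girsanov's theorem, the law of $(\hat w,Y)$ has relative entropy at most $\frac12\mathbb E\|b\|^2$ with respect to Wiener measure. By Pinsker's inequality, $Y$ is $\varepsilon$-uninformative with
$$\varepsilon=\tfrac12\big(\mathbb E\|b\|^2\big)^{1/2}.$$
We apply this three times. In each case $c$ is a constant small enough to give $\varepsilon\le1/4$, and (12) then follows from Proposition 4.2.

* *Theorem 3.1(b).* By (15) and (16), $\mathbb E\|b\|^2\lesssim h^{2r}(1+nh^2)$. Take $h=cn^{-1/(2r+2)}$.
* *Proposition 3.2(a).* The central controller removes the effect of all the controls. What remains contains $n$ copies of $b^0$, so its drift has mean square norm $\lesssim nh^{2r}$. Take $h=cn^{-1/(2r)}$.
* *Proposition 3.2(b).* Each $a_j$ enters the measurements of at most $n_0$ pursuers. Averaged over the observers, the drift has mean square norm $\lesssim h^{2r}(1+n_0h^2)$. Take $h=c(1+n_0)^{-1/(2r+2)}$. The average of the corresponding $\varepsilon$ is then at most $1/4$, which suffices.

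#### 4.2.3 The logarithm

When $h\asymp\delta_n$, the energy allowed by (16) is enough to make the motion of the team clearly visible. We must show that this motion nevertheless says almost nothing about the evader's movement during the window.

**Proposition 4.3.** *There is a constant $L$ such that the following holds for all large $n$ and $h\le1$. Suppose that in (14) we have $\sum_j\mathbb E\|a_j\|^2\le\mathcal E/100$ for some $\mathcal E>0$. Put*
$$N=\big\lceil L(\mathcal Eh^{2r})^{1/(2r+1)}\big\rceil,$$
*and assume that*
$$4^Nh^{2r}(1+\mathcal E/m)\le(\log n)^{-3}.\tag{17}$$
*Then every $Y_i$ is $\frac14$-uninformative.*

Here $N$ plays the role of the number of doublings that the energy $\mathcal E$ can buy in time $h$.

*Proof.* We use standard stochastic calculus, as in [18].

*Step 1: a deterministic reference motion.* Let $a_j^\flat$ be the functional $a_j$, switched off when $\|a_j\|_t^2$ reaches $\mathcal E$. Then $\|a_j^\flat\|^2\le\mathcal E$ on every path.

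For deterministic $\beta\in L^2[0,h]$, let $P_\beta$ be the law of Brownian motion with drift $\beta$, and let $E_\beta$ be its expectation. Pinsker's inequality gives
$$\|E_\beta a_j^\flat-E_{\tilde\beta}a_j^\flat\|_t\le\sqrt{\mathcal E}\,\|\beta-\tilde\beta\|_t .$$
By (15), the map $\mathcal M\beta=\mathcal L(E_\beta a^\flat)$ satisfies
$$|\mathcal M\beta(t)-\mathcal M\tilde\beta(t)|^2\lesssim n\mathcal E\,\|\beta-\tilde\beta\|_t^2 .$$
Picard iteration therefore produces a fixed point $\beta=\mathcal L(E_\beta a^\flat)$. Let $t_*$ be the largest $t\le h$ such that
$$\sum_jE_\beta\|a_j^\flat\|_t^2\le10\mathcal E .$$

Put $\kappa=1/\log n$. In the actual system, let $\tau$ be the first time at which $\|b-\beta\|_t=\kappa$ or $\sum_j\|a_j\|_t^2=\mathcal E$, capped at $t_*$. Define
$$\Delta=(b-\beta)\mathbf 1_{[0,\tau]},\qquad d\tilde Y_j=(\beta+\Delta)\,dt+dV_j .$$
Then $\|\Delta\|\le\kappa$. Up to time $\tau$, we have $\tilde Y_j=Y_j$ and $a_j^\flat(\tilde Y_j)=a_j(Y_j)$.

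*Step 2: comparison for one or two pursuers.* Let $\Phi\ge0$ be a functional of two paths, and let $j\ne l$. We claim that
$$\big|\mathbb E\Phi(\tilde Y_j,\tilde Y_l)-E_\beta\Phi\big|\le\tfrac1{100}E_\beta\Phi+n^{-3}(E_\beta\Phi^2)^{1/2},\tag{18}$$
where the two paths are independent under $E_\beta$.

Use Girsanov's theorem to remove $\Delta$ from these two paths. Under the new measure they are independent, with law $P_\beta$. The density $\mathcal R$ of the old measure with respect to the new one is the stochastic exponential of a martingale whose quadratic variation is at most $2\kappa^2$. So, under the new measure, $\mathcal R$ has a bounded fourth moment, and the event $|\mathcal R-1|>1/100$ has probability at most $2e^{-c(\log n)^2}$. Split the expectation of $(\mathcal R-1)\Phi$ on this event. Hölder's inequality with exponents $4,2,4$ gives (18).

*Step 3: energy bounds sensitivity.* Apply the martingale representation theorem under $P_\beta$ to the $L^2[0,t_*]$-valued variable $a_j^\flat$. It gives nonanticipative kernels $\Gamma_j$ such that
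$$a_j^\flat(t)=E_\beta a_j^\flat(t)+\int_0^t\Gamma_j(t,s)\,\big(dY(s)-\beta(s)\,ds\big).$$
Put $q_j(t)=\int_0^t|\Gamma_j(t,s)|^2ds$, using the Frobenius norm. Then
$$E_\beta\int_0^{t_*}q_j\,dt\le E_\beta\|a_j^\flat\|_{t_*}^2,\qquad E_\beta\Big(\int_0^{t_*}q_j\,dt\Big)^2\le2\mathcal E^2 .$$
The first bound is the Itô isometry. For the second, note that $\int_0^{t_*}q_j\,dt$ is the total quadratic variation of a Hilbert-valued martingale bounded by $\sqrt{\mathcal E}$. At every time, the conditional expectation of its remaining quadratic variation is at most $\mathcal E$. Integrating against the quadratic variation gives the bound.

The law of $\tilde Y_j$ is equivalent to $P_\beta$, so the representation holds along $\tilde Y_j$. It reads
$$a_j^\flat(t)-E_\beta a_j^\flat(t)=\underbrace{\int_0^t\Gamma_j(t,s)\Delta(s)\,ds}_{\rho_j(t)}+\underbrace{\int_0^t\Gamma_j(t,s)\,dV_j(s)}_{M_j(t)} .$$
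Let $q=\sum_jq_j(\tilde Y_j)$. By (18), $\mathbb E\int_0^{t_*}q\,dt\le11\mathcal E$. By Cauchy–Schwarz,
$$|\rho(t)|\le\sqrt{q(t)}\,\|\Delta\|_t.\tag{19}$$
The $M_j$ are integrals against independent Brownian motions, so they are orthogonal. Hence
$$\mathbb E\|\mathcal LM\|_{t_*}^2=\frac1m\sum_j\mathbb E\|g*M_j\|_{t_*}^2\lesssim\frac{h^{2r}\mathcal E}m .$$
This is the only place where the squad size matters.

Three applications of Markov's inequality give an event $\Omega$, of probability at least $0.97$, on which
$$\sum_j\|a_j\|^2<\mathcal E,\qquad\int_0^{t_*}q\,dt\le1100\,\mathcal E,\qquad\sigma^2:=\|b^0+\mathcal LM\|_{t_*}^2\lesssim h^{2r}(1+\mathcal E/m).$$

*Step 4: at most $N$ doublings.* Fix an outcome in $\Omega$. Divide $[0,t_*]$ into $N$ intervals on which the function
$$\frac th+\frac1{1100\,\mathcal E}\int_0^tq\,ds$$
has equal increments. Each interval has length at most $2h/N$, and the integral of $q$ over it is at most $2200\,\mathcal E/N$. Let $t_k$ be the right endpoint of the $k$th interval, and put $\nu_k=\|\Delta\|_{t_k}$.

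By the fixed-point equation,
$$\Delta=(b^0+\mathcal LM+\mathcal L\rho)\,\mathbf 1_{[0,\tau]} .$$
By (19), the restriction of $\rho$ to the $l$th interval has $L^1$ norm $\lesssim\sqrt{h\mathcal E}\,\nu_l/N$. Its effect up to time $t_k$ involves the kernel in (15) only on $[0,2(k-l+1)h/N]$. On that interval the kernel has $L^2$ norm $\lesssim((k-l+1)h/N)^{r-1/2}$. Young's inequality gives
$$\nu_k\le\sigma+L_1\Big(\frac{\mathcal Eh^{2r}}{N^{2r+1}}\Big)^{1/2}\sum_{l\le k}(k-l+1)^r\nu_l,$$
where $L_1$ depends only on the model.

Choose $L$ so that
$$L_1L^{-(2r+1)/2}\sum_{j\ge0}(j+1)^r2^{-j}\le\tfrac12 .$$
Multiply the inequality for $\nu_k$ by $2^{-k}$ and maximize over $k\ge1$. This gives $\max_k2^{-k}\nu_k\le\sigma$. By (17), for large $n$,
$$\|\Delta\|\le2^N\sigma<\kappa .$$
Thus $\tau=t_*$ on $\Omega$.

*Step 5: the reference motion lasts the whole window.* Suppose $t_*<h$. Then $\sum_jE_\beta\|a_j^\flat\|_{t_*}^2=10\mathcal E$. Consider
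$$\mathcal A=\sum_j\|a_j^\flat(\tilde Y_j)\|_{t_*}^2 .$$
Each summand is at most $\mathcal E$. Applying (18) to the summands and to their pairwise products gives
$$\mathbb E\mathcal A\ge9\mathcal E,\qquad\mathbb E\mathcal A^2\le1.01\,(100+10)\,\mathcal E^2+\mathcal E^2/n\le113\,\mathcal E^2 .$$
By Cauchy–Schwarz, $\mathcal A>\mathcal E$ with probability at least $8^2/113>1/2$. But $\mathcal A<\mathcal E$ on $\Omega$, which is a contradiction. Hence $t_*=h$.

It follows that $Y_i=\tilde Y_i$ on $[0,h]$ with probability at least $0.97$. Finally, remove $\Delta$ from $\tilde Y_i$ alone by Girsanov's theorem. This changes the measure by at most $\kappa/2$ in total variation. Under the new measure, $\hat w$ is still a Brownian motion and is independent of $\tilde Y_i$. So $Y_i$ is $(0.03+\kappa/2)$-uninformative. ∎

*Proof of the lower bound in Theorem 3.1(a).* Take $h=c\,\delta_n$. By (16), we may choose $\mathcal E$ to be a fixed multiple of $nh^2$. Then
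$$\mathcal Eh^{2r}\lesssim c^{2r+2}(\log n)^{2r+1}.$$
Put $\gamma_0=\min(\gamma,1/2)$. For a small enough constant $c$, we have $4^N\le4n^{\gamma_0/2}$. Since $m\ge n^\gamma$,
$$h^{2r}(1+\mathcal E/m)\lesssim n^{-\gamma_0}(\log n)^{2r+1}.$$
So (17) holds for large $n$. Propositions 4.3 and 4.2 give (12), and Proposition 3.4 gives $J-J_\infty\gtrsim\delta_n$. ∎

## 5. CONCLUSION

For fully actuated linear vehicles and any subcritical risk parameter, pursuers that can see their team need no network to approach perfect-measurement performance. They do need to be more numerous. With two squads, an excess cost $\delta$ requires a team of order $\delta^{-(2r+2)}(\log(1/\delta))^{2r+1}$, compared with $\delta^{-2r}$ under free communication. The logarithm accounts for the time needed to turn many weak private observations into one visible motion.

We have not determined the leading constant, nor treated risk-seeking agents. We have also not shown that the logarithm is necessary when every teammate is seen individually. In that case a single pursuer can be conspicuous, and the averaging in Step 3 no longer applies.

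## References

[1] J. Le Ny and E. Feron, "Performance evaluation of a multi-agent risk-sensitive tracking system," arXiv:0707.3852, 2007.

[2] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, 1968.

[3] P. Grover, S. Y. Park and A. Sahai, "Approximately optimal solutions to the finite-dimensional Witsenhausen counterexample," *IEEE Trans. Automat. Control*, vol. 58, 2013.

[4] G. Chen and D. Gündüz, "Implicit communication in linear quadratic Gaussian control systems," arXiv:2509.16146.

[5] G. Chen and D. Gündüz, "The control plant as a communication channel: implicit communication for decentralized LQG control," arXiv:2605.01903.

[6] J. Arabneydi and A. Mahajan, "Team-optimal solution of finite number of mean-field coupled LQG subsystems," arXiv:2012.02052.

[7] J. Arabneydi and A. G. Aghdam, "Deep structured teams with linear quadratic model: partial equivariance and gauge transformation," arXiv:1912.03951.

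[8] A. Korman and R. Vacus, "Distributed alignment processes with samples of group average," arXiv:2102.00710.

[9] X. Vives, "How fast do rational agents learn?" *Rev. Econ. Stud.*, vol. 60, 1993.

[10] K. Dasaratha, B. Golub and N. Hak, "Learning from neighbors about a changing state," arXiv:1801.02042.

[11] O. Feinerman, B. Haeupler and A. Korman, "Breathe before speaking: efficient information dissemination despite noisy, limited and anonymous communication," *Distributed Computing*, vol. 30, 2017.

[12] N. D'Archivio, A. Korman, E. Natale and R. Vacus, "Fast and robust information spreading in the noisy PULL model," arXiv:2411.02560.

[13] N. Elia, "When Bode meets Shannon: control-oriented feedback communication schemes," *IEEE Trans. Automat. Control*, vol. 49, 2004.

[14] D. Lacker, "On a strong form of propagation of chaos for McKean–Vlasov equations," *Electron. Commun. Probab.*, vol. 23, 2018.

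[15] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed., Birkhäuser, 1995.

[16] H. Kwakernaak and R. Sivan, "The maximally achievable accuracy of linear optimal regulators and linear optimal filters," *IEEE Trans. Automat. Control*, vol. 17, 1972.

[17] M. Boué and P. Dupuis, "A variational representation for certain functionals of Brownian motion," *Ann. Probab.*, vol. 26, 1998.

[18] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.
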